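\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mO}{\mathsf{O}}

\title{SealedBag: A Low-Variance Mining Pool with No Incentive to Hoard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomised pay-per-last-$N$-shares (RPPLNS) is a fair, hop-proof pool
protocol with low variance. Honest mining is not always optimal in it, and
the evidence that it is nearly optimal is numerical. We work in the same
model: miners are risk neutral, difficulty is fixed, there are no forks, and
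one share in $D$ is a block. We give a fair, budget-balanced protocol,
SealedBag, in which honesty is an \emph{exact} best response to honest
miners. This holds in every state and for every hash power, against every
combination of hoarding and hopping to solo mining. For $D\ge100$ and
$N\ge 2D\ln D$ its variance is below that of RPPLNS with the same $N$. The
logarithm is unavoidable. Among fair, incentive compatible, budget-balanced
protocols that ignore identities, the least backlog of unpaid rewards that
allows variance $O(1/D^2)$ is $\rho\ln D+O(1)$ blocks, where $\rho$ is the
hash power of the pool. Finally, for RPPLNS itself with $N/D\ge1$ fixed and
$N\to\infty$, we show that hoarding raises long-run revenue by a constant
factor exactly when the miner's hash power exceeds $N/(N+D)$.
\end{abstract}

\section{Introduction}

A Bitcoin miner who works alone is paid rarely and in large amounts. Pools
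smooth this income. Their members submit partial proofs of work, called
shares, of which a fraction $1/D$ are valid blocks, and the operator divides
the block rewards according to the shares received. Lazos,
Marmolejo-Coss\'io, Zhou and Katz~\cite{LMZK} ask for four guarantees from a
pool that pays out each block in full:
\begin{enumerate}
\item Fairness: a share earns $1/D$ in expectation.
\item Variance reduction: the variance of this reward is well below the solo
value, which is about $1/D$.
\item Robustness against pool hopping: a miner gains nothing by choosing when
to work for the pool.
\item Incentive compatibility: a miner gains nothing by delaying or dropping
shares and blocks.
\end{enumerate}
They prove that their protocol RPPLNS has the first three properties, with
variance $O(1/D^2)$ when its bag size $N$ is of order $D$. For the fourth
they give numerical evidence that honesty is optimal in typical states, and
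they prove that it fails in some others. This leaves two questions. Can all
four guarantees hold exactly, with variance $O(1/D^2)$? And how much can a
strategic miner gain in RPPLNS?

\paragraph{Our Contributions.}
We answer both questions in the model of~\cite{LMZK}, where one risk-neutral
miner or coalition deviates, difficulty is fixed and there are no forks. The
answer to the first depends on the \emph{backlog} of a pool, the expected
amount still to be paid for work already reported. In RPPLNS the backlog is
$(N-1)/D$ block rewards.
\begin{itemize}
\item We introduce SealedBag, a protocol with a parameter $N$ and backlog
below $N/D$. It is fair in every state, and no strategy that combines
hoarding with hopping to solo mining beats honesty, whatever the miner's hash
power (Theorems~\ref{thm:fair} and~\ref{thm:ic}). For $D\ge100$ and
$N\ge2D\ln D$ its variance is smaller than that of RPPLNS with the same $N$.
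\item Let $L$ be the backlog of SealedBag, tuned to the pool's hash power
$\rho$. No fair, incentive compatible, budget-balanced protocol that ignores
identities and has backlog at most $L$ improves on its variance by more than
$1/(LD^2)$ (Theorem~\ref{thm:lower}). In this class, variance $O(1/D^2)$
requires backlog $\rho\ln D-O(1)$, and backlog $\rho\ln D+O(1)$ suffices.
\item For RPPLNS with fixed hash powers, fixed $N/D\ge1$ and $N\to\infty$, a
miner with hash power at most $N/(N+D)$ can raise their long-run revenue by a
factor of at most $1+O(1/N)$, however they hoard. A larger miner can gain a
constant factor (Theorem~\ref{thm:rpplns}). For the usual choice $N=2D$ the
threshold is $2/3$.
\end{itemize}

\subsection{Structure of the Paper}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
sets out the model and the two protocols. Section~\ref{sec:properties} proves
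the guarantees of SealedBag, and Section~\ref{sec:lower} proves the matching
lower bound. Section~\ref{sec:rpplns} analyses hoarding in RPPLNS.
Section~\ref{sec:future} lists open questions.

\subsection{Related Work}\label{sec:related}
Rosenfeld~\cite{Ros} analyses the classical schemes, including pay-per-share
(PPS), pay-per-last-$N$-shares (PPLNS) and geometric scoring. We take from
that work the state-by-state notion of hop-proofness and the view that
variance is traded against the time a reward takes to mature. PPS removes the
incentive to delay reports, but it is not budget balanced. Fisch, Pass and
shelat~\cite{FPS} optimise the discounted utility of honest miners over
essentially the class of protocols that we consider. Roughgarden and
Shikhelman~\cite{RS} study variance-optimal schemes. Neither optimisation is
subject to a constraint on hoarding.

Schrijvers, Bonneau, Boneh and Roughgarden~\cite{SBBR} give a budget-balanced
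rule that is incentive compatible in their model of a single pool. In short
rounds it pays $1/D$ per share and leaves the remainder to the finder of the
block, so a share's reward has variance of order $1/D$. SealedBag also
combines a price per share with a bonus for the finder, but its bonus is
large only in unusually long rounds. Zolotavkin, Garc\'ia and
Rudolph~\cite{ZGR} study miners who keep a hoard of fixed size in PPLNS, and
show that the power of the largest miner decides whether this pays. We use
their strategy for one direction of Theorem~\ref{thm:rpplns}. The other
direction covers all hoarding strategies, and addresses the request
in~\cite{LMZK} for a rigorous analysis of optimal play.

The idea of paying a block according to a distribution fixed in advance
appears in FiberPool, by Sakurai and Shudo~\cite{SS}, where the blocks of one
period go to the miners of an earlier period. Their analysis assumes that
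share counts reflect hash power exactly, and a miner who joins and later
leaves earns less than by mining alone. SealedBag is exactly fair for each
individual share.

Attacks that profit through forks or difficulty adjustment form a separate
line of work. It includes Eyal's miner's dilemma~\cite{Eyal} and the recent
analyses of PPS, PPLNS and score-based pools by Doger and
Ulukus~\cite{DU1,DU2}. These effects lie outside the model of~\cite{LMZK},
and we make no claim about them.

\section{RPPLNS and SealedBag}\label{sec:model}

\subsection{Pool Basics}

\paragraph{Shares and Blocks.}
Let $D\ge2$, $p=1/D$ and $q=1-p$. There is a strategic pool miner $m_1$, an
honest pool miner $m_2$ and an honest outside miner $m_0$. Their hash powers
are $\alpha>0$, $\beta>0$ and $\gamma\ge0$, with sum $1$. In each turn one of
them, chosen with these probabilities, finds a share. The share is a block,
worth $1$, with probability $p$, and is \emph{plain} otherwise. The
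publication of any block ends the current \emph{round} and invalidates all
unpublished shares and blocks.

\paragraph{Messages and Payments.}
The operator sees three types of message: a plain pool share $\mS$, a pool
block $\mB$, and an outside block $\mO$. The first two are \emph{reports}. A
\emph{history} is a word in these letters. At each $\mB$, a \emph{protocol}
divides the whole reward into non-negative payments to the reports so far,
including the block itself, and to an \emph{initial stake}. The initial stake
stands for whatever the pool holds at the start, such as a full bag in
RPPLNS. The division may depend on the history and on independent random
coins. It does not depend on who sent the reports, so $m_1$ may equally be a
coalition or a miner with many names. Thus every protocol in this paper is
budget balanced and ignores identities.

\paragraph{Fairness, Variance and Backlog.}
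Under honest mining the messages are independent and identically distributed.
We consider only histories of positive probability. The \emph{lifetime
reward} of a report is the sum of all payments to it. A protocol is
\emph{fair} if, given any history and given that the next message is a
report, the expected lifetime reward of that report is $p$.

Let $X_t$ be the lifetime reward of message $t+1$, conditioned on its being a
report. The \emph{variance} of the protocol is
\[
\sigma^2=\liminf_{T\to\infty}\frac1T\sum_{t<T}\Var(X_t).
\]
The per-turn reward studied in~\cite{LMZK} is the lifetime reward of the
turn's share if $m_1$ found it, and zero otherwise. In the steady state of a
fair protocol its variance is $(\alpha-\alpha^2)/D^2+\alpha\sigma^2$.

Given a history $h$, let $L(h)$ be the expected sum of all future payments to
the reports in $h$ and to the initial stake. The \emph{backlog} is the value
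of $L$ at the empty history. Lemma~\ref{lem:mart} shows that in a fair
protocol this is also the expected amount outstanding at every later time.

\paragraph{Strategic Mining.}
Honest miners publish everything at once. Between turns, $m_1$ may publish
any of their valid private shares and blocks, in any order, with full
knowledge of the past. Before each turn $m_1$ may also \emph{hop}, by giving
only $\alpha'\in[0,\alpha]$ of their power to the pool and mining solo with
the rest. A solo block may be hoarded too. When published, it pays $1$ to
$m_1$ and is seen by the pool as $\mO$.

We count rewards as in Theorem~3 of~\cite{LMZK}. The miner plays for $T$
turns, including the publications that follow turn $T$. Anything still
private is then discarded, and the pool continues honestly. The utility $U_T$
is the expected sum of $m_1$'s solo rewards, the lifetime rewards of the
reports $m_1$ made during play, and the payments to $m_1$'s part of the
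initial stake. A protocol is \emph{incentive compatible} if honest pool
mining maximises $U_T$ for every $T$, whoever owns the initial stake.

\subsection{RPPLNS}
The operator keeps a bag of $N$ shares, which we take to be full. Each report
replaces a uniformly random member of the bag. If the report is a block, each
member of the new bag is then paid $1/N$. The backlog is $(N-1)/D$. Theorem~1
of~\cite{LMZK} states that RPPLNS is fair, with a per-turn variance that
corresponds to $\sigma^2=1/(ND)$.\footnote{The number $Z$ of reports for
which a share stays in the bag has $\E Z=N$ and $\E Z(Z-1)=2N(N-1)$. This
gives the larger value $\sigma^2=1/(ND)+(N-2)/(ND^2)$. We compare against the
smaller, published value.}

\subsection{SealedBag}
Hoarding can pay in RPPLNS because every report changes the bag, and so
changes the value of the next report. SealedBag fixes the ownership of the
bag for a whole round. The owners act together as a PPS operator: they buy
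the round's shares and collect its block reward. They pay in \emph{credit},
which is ownership of the next round's bag. Their credit is finite, so in a
long round they buy a shrinking fraction of each share and leave the rest of
the risk with its finder.

The parameters are an integer $N\ge1$ and an upper bound $\rho\le1$ on the
pool's hash power $\alpha+\beta$. The choice $\rho=1$ is always allowed. For
$n\ge0$ put
\[
\lambda=\frac{\rho q}{\rho q+p},\qquad
\theta_n=\lambda^{\max(N-n,0)},\qquad
a_n=p(1-\theta_n),\qquad g_n=p+q\theta_n,\qquad A_n=\sum_{i<n}a_i .
\]
The total amount of credit is
\begin{equation}\label{eq:L}
L_N=A_N=\frac ND-\rho q\,(1-\lambda^N).
\end{equation}
Note that $L_N>0$, and that $A_n\le L_N$ for all $n$.

The state consists of the number $n$ of plain shares reported in this round,
each miner's fraction $x_i$ of the bag, and each miner's fresh credit $f_i$.
These satisfy $\sum_ix_i=1$ and $\sum_if_i=A_n$. The \emph{credit} of $m_i$
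is
\[
w_i=x_i(L_N-A_n)+f_i ,
\]
so that $\sum_iw_i=L_N$. At the start $n=0$ and the bag is the initial stake.
Messages are processed as follows.
\begin{itemize}
\item On a plain share from $m_i$, add $a_n$ to $f_i$ and then increase $n$
by one.
\item On a pool block, pay $g_n$ to its finder and $(1-g_n)x_j$ to each
$m_j$. Then reseal.
\item On an outside block, reseal.
\end{itemize}
To \emph{reseal}, replace each $x_i$ by $w_i/L_N$ and set $n$ and all $f_i$
to zero. This leaves every $w_i$ unchanged. Payments are non-negative and sum
to one. The rules are linear, so keeping a separate account for each report
gives the same totals, and SealedBag is a protocol in the sense above.

The sequence $a_n$ is non-increasing, and $g_n\le1$ is non-decreasing. We
also have
\begin{equation}\label{eq:key}
q\,a_n=p\,(1-g_n),\qquad\qquad \rho q\,(g_{n+1}-g_n)\le p\,g_n .
\end{equation}
The inequality holds because
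$\theta_{n+1}-\theta_n\le(1/\lambda-1)\theta_n=p\theta_n/(\rho q)$. The
identity says that the bag pays a fair price. The inequality says that the
finder's bonus grows too slowly to be worth waiting for.

\section{Properties of SealedBag}\label{sec:properties}

\subsection{Fairness and Variance Reduction}

Define
\[
\kappa_N=\sum_{n\ge0}(1-\lambda)\lambda^n\theta_n^2
=\lambda^N\bigl(1+\lambda-\lambda^{N+1}\bigr),
\qquad\text{so that}\quad\lambda^N\le\kappa_N\le2\lambda^N .
\]

\begin{theorem}\label{thm:fair}
Suppose that $\alpha+\beta\le\rho$ and all miners are honest. In every state
of SealedBag, the expected future payment on a miner's current holdings
equals their credit. The protocol is fair, its backlog is $L_N$, and
\[
\sigma^2\le pq\,\kappa_N+\frac{1}{D^2\max(L_N,\,2L_N-2)} .
\]
In particular, $\sigma^2<1/(ND)$ if $D\ge100$ and $N\ge2D\ln D$.
\end{theorem}

\begin{proof}
Write $L=L_N$. Each message is $\mS$ with probability
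$\mu=(\alpha+\beta)q/((\alpha+\beta)q+p)\le\lambda$, and is $\mB$ with
probability $\mu p/q$. When the counter is $n$, the next message changes the
bag's cash plus remaining credit by $-a_n$, $1-g_n$ or $0$, according as it
is $\mS$, $\mB$ or $\mO$. By~\eqref{eq:key} this change has mean zero. Its
second moment is
\[
\mu a_n^2+\frac{\mu p}{q}(1-g_n)^2=\mu p(1-\theta_n)^2\le\mu a_n .
\]
Let $\Delta$ be the sum of these changes over a whole round, and let $A$ be
the credit spent in the round. The counter reaches $n$ with probability
$\mu^n$, and martingale differences are orthogonal. Hence
\[
\E\Delta=0,\qquad \E\Delta^2\le\sum_n\mu^{n+1}a_n=\E A .
\]
Since $a_k\le p$ and $\mu/(1-\mu)\le q/p$, we also have
\[
\E A^2=\sum_n\mu^{n+1}a_n\Bigl(a_n+2\sum_{k>n}\mu^{k-n}a_k\Bigr)
\le(p+2q)\,\E A\le2\,\E A .
\]
Moreover $\E A^2\le L\,\E A$, because $A\le L$.

Let $Y$ be the total cash paid on one unit of credit held at the start of a
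round. Successive rounds give independent copies $(A^{(k)},\Delta^{(k)})$ of
$(A,\Delta)$. At the start of round $k$ the unit has shrunk to
$P_k=\prod_{i<k}(1-A^{(i)}/L)$, and in that round it earns
$P_k(A^{(k)}+\Delta^{(k)})/L$. As $\E A>0$, we have $P_k\to0$ almost surely,
so $\sum_kP_kA^{(k)}/L$ telescopes to $1$. Therefore
$Y=1+\sum_kP_k\Delta^{(k)}/L$. The summands are martingale differences with
geometrically decreasing second moments. Thus $\E Y=1$ and
\[
\Var Y=\frac{\E\Delta^2/L^2}{1-\E(1-A/L)^2}
=\frac{\E\Delta^2}{2L\,\E A-\E A^2}\le\frac1{\max(L,2L-2)} .
\]
In the middle of a round, the remaining changes to the bag still have mean
zero, and fresh credit is untouched until the round ends. So credit equals
expected future payment in every state, and the backlog is $L$.

A report made at counter $n$ earns $g_n$ if it is a block, and a copy of
$a_nY$ if it is plain. Its mean is $pg_n+qa_n=p$, which proves fairness.
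Since $g_n-a_n=\theta_n$, its variance is $pq\theta_n^2+qa_n^2\Var Y$. The
law of the counter converges to $((1-\mu)\mu^n)_{n\ge0}$. Because $\theta_n$
is non-decreasing and $\mu\le\lambda$, the mean of $\theta_n^2$ under this
law is at most $\kappa_N$. Together with $a_n\le p$, this gives the bound on
$\sigma^2$.

Finally, let $D\ge100$ and $N\ge2D\ln D$. Then $2L-2\ge2N/D-4\ge4N/(3D)$, so
the second term of the bound is at most $3/(4ND)$. Also
$\lambda\le q\le e^{-1/D}$ and $Ne^{-N/D}\le2(\ln D)/D<1/8$, so the first
term is less than $1/(4ND)$.
\end{proof}

\subsection{Robustness to Hoarding and Pool-hopping}

We treat hoarding and hopping together, since a miner can combine them. One
example is the lie-in-wait attack of~\cite{Ros}, in which a miner moves power
into a pool while holding a block for it.

\begin{theorem}\label{thm:ic}
Suppose that $\alpha+\beta\le\rho$. Start SealedBag in any state, with $m_1$
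holding credit $w$ and nothing private. For every strategy of $m_1$ and every
$T$,
\[
U_T\le w+\frac{\alpha T}{D}.
\]
Equality holds for every strategy that publishes immediately, however it
hops. In particular, SealedBag is incentive compatible and hop-proof.
\end{theorem}

\begin{proof}
At any moment let $C$ be the cash that $m_1$ has received, let $x=x_1$, and
let $s$ be the number of valid plain pool shares that $m_1$ holds privately.
Put $k=n+s$. A pool block published by $m_1$ at counter $i$ pays them
$G_i=x+(1-x)g_i$. We value the private shares at
$H=(1-x)(A_k-A_n)\ge0$, and the private blocks at
\[
Z=\begin{cases}
1&\text{if $m_1$ holds a solo block,}\\
G_k&\text{if $m_1$ holds a pool block and no solo block,}\\
0&\text{otherwise.}
\end{cases}
\]
Consider the potential $\Phi=C+w_1+H+Z$, which starts at $w$.

\emph{Publications do not increase $\Phi$.} Publishing a plain share moves
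$(1-x)a_n$ from $H$ to $w_1$ and leaves $k$ unchanged. Publishing a block
pays $G_n\le G_k\le1$ if it is a pool block, and $1$ if it is a solo block.
In both cases the payment is at most $Z$. The credit $w_1$ is unchanged, and
$H$ and $Z$ become zero.

\emph{A turn increases $\Phi$ by at most $\alpha p$ in expectation.} Let
$\alpha'$ be the power that $m_1$ gives to the pool. We regard anything that
$m_1$ finds as private until the turn is over, and bound three contributions.
\begin{itemize}
\item The sum $C+w_1$ changes only when $m_2$ reports. By~\eqref{eq:key} its
expected change is $\beta x\bigl(p(1-g_n)-qa_n\bigr)=0$.
\item A plain share from $m_2$ changes $H$ by $(1-x)(a_k-a_n)\le0$. A block
from $m_0$ or $m_2$ sets $H$ to zero. A plain pool share found by $m_1$ adds
$(1-x)a_k$. So the expected change in $H$ is at most
$\alpha'q(1-x)a_k=\alpha'p(1-G_k)$.
\item The expected change in $Z$ is at most $\alpha'pG_k+(\alpha-\alpha')p$.
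This holds with equality if $m_1$ has no block. If $m_1$ has a solo block,
then $Z$ cannot increase. In the remaining case the expected change is
\[
(\alpha'+\beta)q\,(G_{k+1}-G_k)+(\alpha-\alpha')p\,(1-G_k)-(1-\alpha)p\,G_k .
\]
By~\eqref{eq:key} the first term is at most $(1-x)pg_k\le pG_k$, and the
bound follows.
\end{itemize}
The three bounds sum to $\alpha p$.

By Theorem~\ref{thm:fair}, $U_T$ is the expectation of $C+w_1$ at the end of
play. Hence $U_T\le\E\Phi\le w+\alpha pT$. If $m_1$ publishes immediately,
then $s=0$ and $Z=0$ before every turn, and every step above is an equality.
\end{proof}

With $\rho=1$, a single choice of parameters is therefore incentive
compatible for all hash powers at once, including $\alpha>1/2$. No bound on
the size of the hoard is needed.

\section{The Price of Incentive Compatibility}\label{sec:lower}

SealedBag needs a logarithmic backlog to reach variance $O(1/D^2)$, whereas
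RPPLNS needs only a constant one. We now show that exact incentive
compatibility forces this. In this section $\rho=\alpha+\beta$, so each
honest message is $\mS$ with probability $\lambda$.

Fix a fair, incentive compatible protocol with finite backlog. We may assume
that it is deterministic. Indeed, averaging every payment over the coins
preserves fairness, the backlog and the utility of all strategies that ignore
the coins, and these are the only strategies we use. By Jensen's inequality,
averaging does not increase $\sigma^2$.

Let $h_t$ be the honest history after $t$ messages, and let
\[
\omega_k(h)=\max_{|u|\le k}|L(hu)-L(h)|,
\]
where $u$ ranges over words of positive probability.

\begin{lemma}\label{lem:mart}
The sequence $L(h_t)$ is a martingale and converges almost surely. For each
fixed $k$, we have $\omega_k(h_t)\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on $h_t$. The next message pays out $\Prb(\mB)$ in expectation. By
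fairness, it creates a new claim of expected value
$p\,\Prb(\mS\text{ or }\mB)=\Prb(\mB)$. Hence
$\E[L(h_{t+1})\mid h_t]=L(h_t)$. A non-negative martingale converges almost
surely. For a fixed word $u$ and $\varepsilon>0$, independence now gives
\[
\Prb(u)\,\Prb\bigl(|L(h_tu)-L(h_t)|>\varepsilon\bigr)
\le\Prb\bigl(|L(h_{t+|u|})-L(h_t)|>\varepsilon\bigr)\to0 .
\]
There are finitely many words of length at most $k$.
\end{proof}

For $k\ge1$, let $V(h,k)$ be the expected lifetime reward of the report in
position $|h|+1$, given the history $h\mS^k$. Put $a(h)=V(h,1)$, and let
$g(h)$ be the corresponding value given $h\mB$. Fairness says that
$qa(h)+pg(h)=p$.

The next lemma says that a share cannot lose value to the plain shares that
directly follow it, up to an error that vanishes in the long run. Otherwise a
miner who owns all earlier claims would save shares in order to dilute the
next newcomer.

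\begin{lemma}\label{lem:dilute}
For every history $h$ and every $k\ge1$,
\[
a(h)\le V(h,k+1)+\frac{2\,\omega_{k+1}(h)}{(\alpha q)^k\beta q}.
\]
\end{lemma}

\begin{proof}
Let $m_1$ own the initial stake, and let $T=|h|+k+1$. Let $E$ be the event
that the first $|h|$ turns produce the history $h$, with every report coming
from $m_1$. Then $\Prb(E)>0$.

Consider the following strategy, which never hops. The miner is honest for
$|h|$ turns, and stays honest if $E$ fails. On $E$, let $\tau$ be the first
later turn in which $m_1$ does not find a plain share, or $T$ if that comes
first. The miner hoards the shares found in turns $|h|+1,\dots,\tau-1$. Let
$E'\subseteq E$ be the event that $\tau=T$ and $m_2$ finds a plain share in
turn $T$, so $\Prb(E')=\Prb(E)(\alpha q)^k\beta q$. On $E'$, the miner
publishes the $k$ hoarded shares just after the share of $m_2$. Otherwise the
miner discards the hoard and is honest from turn $\tau$ on, that turn
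included.

The expected combined lifetime reward of $m_1$ and $m_2$ from this play is
the expected number of pool blocks in the $T$ turns, plus the expected value
of $L$ at the final history. The deviation loses no blocks. It changes the
final history only on $E$, where under both strategies that history has the
form $hu$ with $|u|\le k+1$. So the combined reward falls by at most
$2\Prb(E)\omega_{k+1}(h)$.

Now suppose that $m_2$ finds the share of some turn, when the public history
is $h'$. Except on $E'$, all later messages follow the honest law. The report
is then worth $a(h')$ if it is plain and $g(h')$ if it is a block, and these
average to $p$. On $E'$ we have $h'=h$, and the report is worth $V(h,k+1)$ in
place of $a(h)$. So the expected reward of $m_2$ falls by exactly
$\Prb(E')\bigl(a(h)-V(h,k+1)\bigr)$.

The utility of $m_1$ therefore rises by at least
\[
\Prb(E')\bigl(a(h)-V(h,k+1)\bigr)-2\Prb(E)\,\omega_{k+1}(h).
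\]
By incentive compatibility, this is at most zero.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta>0$, $\rho=\alpha+\beta$ and $N\ge1$. Every protocol that is
fair and incentive compatible for these hash powers, and has backlog at most
$L_N$, satisfies $\sigma^2\ge pq\,\kappa_N$.
\end{theorem}

\begin{proof}
Fix $K\ge N$. At the history $h\mS^K$ the last $K$ reports have not been paid
anything, so $\sum_{n<K}V(h\mS^n,K-n)\le L(h\mS^K)$. Apply
Lemma~\ref{lem:dilute} to each $h\mS^n$ with $n<K-1$, and note that
$\omega_{K-n}(h\mS^n)\le2\omega_K(h)$. This gives
\[
\sum_{n<K}a(h\mS^n)\le L(h)+c\,\omega_K(h),
\]
where $c$ does not depend on $h$. By Lemma~\ref{lem:mart}, the excess
\[
e_t=\Bigl(\sum_{n<K}a(h_t\mS^n)-L(h_{t-1})\Bigr)_+
\]
tends to zero in probability. Fairness gives $a(\cdot)\le p/q$, so $e_t$ is
bounded and $\E e_t\to0$.

Let $d(h)=g(h)-a(h)$. By fairness, $d(h)=1-Da(h)\le1$. Conditioning on $h_t$
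and on the type of the next report gives
\begin{equation}\label{eq:cond}
\Var(X_t)\ge pq\,\E\,d(h_t)^2 .
\end{equation}
For any real $d\le1$ we have
\[
\lambda^nd^2\ge\lambda^n\theta_n^2+2\lambda^n\theta_n(d-\theta_n)
\ge\lambda^n\theta_n^2+2\lambda^N(d-\theta_n).
\]
The second step is an equality for $n\le N$. For $n>N$ it holds because
$\theta_n=1\ge d$ and $\lambda^n\le\lambda^N$. We sum over $n<K$ and use
$\sum_{n<K}(1-\theta_n)=DL_N$ to obtain
\[
\sum_{n<K}\lambda^nd(h_t\mS^n)^2\ge\sum_{n<K}\lambda^n\theta_n^2
+2\lambda^ND\bigl(L_N-L(h_{t-1})-e_t\bigr).
\]
Let $I_t$ indicate that message $t$ is $\mB$ or $\mO$. It has mean
$1-\lambda$ and is independent of $h_{t-1}$. Also $\E L(h_{t-1})\le L_N$ by
Lemma~\ref{lem:mart}. Multiplying by $I_t$ and taking expectations gives
\[
\sum_{n<K}\lambda^n\,\E\bigl[I_t\,d(h_t\mS^n)^2\bigr]
\ge(1-\lambda)\sum_{n<K}\lambda^n\theta_n^2-2D\,\E e_t .
\]
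The $n$-th term on the left is the contribution to $\E\,d(h_{t+n})^2$ of the
event that the last block in $h_{t+n}$ is message $t$. For a fixed value of
$t+n$ these events are disjoint. So the sum of the left-hand sides over
$1\le t\le T-K$ is at most $\sum_{t<T}\E\,d(h_t)^2$. Dividing by $T$ and
using~\eqref{eq:cond}, we get
$\sigma^2\ge pq(1-\lambda)\sum_{n<K}\lambda^n\theta_n^2$. Now let
$K\to\infty$.
\end{proof}

Theorems~\ref{thm:fair}--\ref{thm:lower} place the best variance at backlog
$L_N$ between $pq\kappa_N$ and $pq\kappa_N+1/(L_ND^2)$. If $\rho$ and $N/D$
are fixed and $D\to\infty$, the ratio of these bounds tends to one, so
SealedBag has the optimal leading constant.

\begin{corollary}
Fix $\alpha,\beta,c>0$ and let $\rho=\alpha+\beta$. As $D\to\infty$, the
infimum of the backlog over fair, incentive compatible protocols with
$\sigma^2\le c/D^2$ is $\rho\ln D+O(1)$.
\end{corollary}

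\begin{proof}
We have $\ln(1/\lambda)=1/(\rho D)+O(D^{-2})$, so
$\kappa_N=\Theta(e^{-N/(\rho D)})$ whenever $N=O(D\ln D)$. For the upper
bound, use SealedBag with $N=\lceil D(\rho\ln D+c')\rceil$ and a large enough
constant $c'$. For the lower bound, take a protocol with backlog
$L\le\rho\ln D$ and put $N=\lceil(L+1)D\rceil$. Then $L_N\ge L$
by~\eqref{eq:L}, and Theorem~\ref{thm:lower} gives
$\sigma^2=\Omega(e^{-L/\rho}/D)$. Hence $L\ge\rho\ln D-O(1)$.
\end{proof}

\section{Strategic Hoarding in RPPLNS}\label{sec:rpplns}

A protocol with constant backlog and variance $O(1/D^2)$ may still be
approximately incentive compatible. We determine when this holds for RPPLNS.
As in the hoarding game of~\cite{LMZK}, $m_1$ now mines only for the pool. We
place no limit on the size of the hoard. Let $\mathrm{OPT}$ be the supremum
over strategies of
\[
\limsup_{T\to\infty}\frac1T\,\E[\text{cash paid to $m_1$ in $T$ turns}],
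\]
starting from any full bag with nothing private. Honest mining achieves
$\alpha/D$.

\begin{theorem}\label{thm:rpplns}
Fix $\alpha,\beta>0$ and $\nu\ge\alpha+\beta$; any $\nu\ge1$ qualifies.
Consider RPPLNS with $D=N/\nu$ as $N\to\infty$.
\begin{enumerate}
\item If $\alpha\le\nu/(1+\nu)$, then
$\mathrm{OPT}\le(1+O(1/N))\,\alpha/D$.
\item If $\alpha>\nu/(1+\nu)$, then
$\mathrm{OPT}\ge(1+\Omega(1))\,\alpha/D$.
\end{enumerate}
The implied constants depend only on $\alpha$, $\beta$ and $\nu$.
\end{theorem}

Throughout the proof, $\rho=\alpha+\beta$, $x_*=\alpha/\rho$ and
$y_*=\beta/\rho$. Note that $p=\nu/N$. We write $j$ for the number of bag
shares owned by $m_2$, and $s$ for the number of private plain shares. The
bit $b$ indicates whether $m_1$ holds a block, and $C$ is the cash that $m_1$
has received.

\begin{proof}[Proof of part 1]
Put $y=(j+1)/(N+1)$ and $v=ye^{-s/N}$, so that $0<v\le y\le1$. Up to
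$O(1/N)$, $v$ is the expected fraction of the bag that $m_2$ would keep if
the hoard were released. Define
\[
J(v)=1-v+\frac{(v-y_*)_+^2}{2x_*},\qquad
\Psi=C+py_*\Bigl(s-N\sum_{i=1}^{j}\frac1i\Bigr),\qquad
\Phi=\Psi+bJ(v).
\]
The derivative $J'(v)=-\min(1,(1-v)/x_*)$ is Lipschitz on $[0,1]$, and
\begin{equation}\label{eq:J}
0\le-x_*J'(v)\le1-v\le J(v).
\end{equation}
We bound the expected change in $\Phi$ at each kind of step. All error terms
are uniform over states.

\emph{$m_1$ publishes a share.} Then $s$ falls by one, and $j$ falls by one
with probability $j/N$. The expected change in $\Psi$ is zero if $j\ge1$, and
negative if $j=0$. The new value of $y$ has mean $y(1-1/N)+O(N^{-2})$, and
$e^{-s/N}$ is multiplied by $e^{1/N}$. So the change in $v$ has size $O(1/N)$
and mean $O(N^{-2})$. By Taylor's theorem, $\Phi$ rises by at most
$O(N^{-2})$ in expectation.

\emph{$m_1$ publishes a block.} The payment is $1-y+O(1/N)\le J(v)+O(1/N)$.
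The term with the harmonic sum rises by at most $py_*$ in expectation, and
$s$ and $b$ become zero. So $\Phi$ rises by at most $O(1/N)$ in expectation.

\emph{A turn passes.} Four effects change $\Psi$. With probability
$\alpha q$, the hoard grows by one. With probability $\beta$, $m_2$ reports,
and the term with the harmonic sum then falls in expectation by
$py_*(N-j)/(j+1)=py_*(1-y)/y$. With probability $\beta p$, $m_1$ is paid
$1-y+O(1/N)$. With probability $(1-\alpha)p$ the hoard is lost, which costs
$py_*s=\nu y_*\ln(y/v)$. So the expected change in $\Psi$ is
\begin{equation}\label{eq:Psi}
p\Bigl[\alpha y_*-\beta y_*\frac{1-y}{y}+\beta(1-y)
-(1-\alpha)\nu y_*\ln\frac yv\Bigr]+O(N^{-2}).
\end{equation}
The expected change in $bJ(v)$ is at most $\alpha pJ(v)+O(N^{-2})$. For $b=0$
this is immediate. For $b=1$, a plain share from $m_2$ cannot increase
$J(v)$, and blocks from other miners contribute $-(1-\alpha)pJ(v)$. Plain
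shares found by $m_1$ contribute $-\alpha qvJ'(v)/N+O(N^{-2})$, and
by~\eqref{eq:J} the main term is at most $\rho J(v)/N\le pJ(v)$, because
$\nu\ge\rho$.

We add this bound to~\eqref{eq:Psi}. We then use the hypothesis
$(1-\alpha)\nu\ge\alpha$ and the identity
\[
\alpha y_*-\beta y_*\frac{1-y}{y}+\rho(1-y)=\alpha-\rho\,\frac{(y-y_*)^2}{y}.
\]
It follows that the expected change in $\Phi$ during a turn is at most
\[
\alpha p+\rho p\Bigl[x_*Q-\frac{(y-y_*)^2}{y}\Bigr]+O(N^{-2}),
\qquad\text{where}\quad
Q=y-v-y_*\ln\frac yv+\frac{(v-y_*)_+^2}{2x_*}.
\]
We claim that the bracket is at most zero. As a function of $v$, $Q$ is
increasing on $(0,y_*]$. If $y\le y_*$, then $Q$ is at most its value at
$v=y$, which is zero. Otherwise we may assume that $y_*\le v\le y$. Then
$\ln(y/v)\ge(y-v)/y$ and $x_*,y\le1$ give
\[
x_*Q\le\frac{(y-v)(y-y_*)}{y}+\frac{(v-y_*)(y-y_*)}{y}=\frac{(y-y_*)^2}{y},
\]
which proves the claim.

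In $T$ turns $m_1$ publishes at most $T$ shares, and at most
$\alpha pT=O(T/N)$ blocks in expectation. So $\E\Phi$ grows by at most
$\alpha pT+O(T/N^2)$. For fixed $N$, the difference $\Phi-C$ is bounded
below. Hence $\mathrm{OPT}\le\alpha p+O(N^{-2})$.
\end{proof}

\begin{proof}[Proof of part 2]
Fix a small $\delta>0$, let $N\ge\delta^{-2}$, and put
$K=\lfloor\delta N\rfloor$. The implied constants below do not depend on
$\delta$. Following~\cite{ZGR}, the miner hoards up to $K$ plain shares and
publishes any further ones at once. On finding a block, the miner publishes
the hoard and then the block.

Let $x=1-j/N$, $r=1-1/N$ and $F=\nu r\bigl(1-(1-x)r^s\bigr)$. A report by
$m_1$ multiplies the expectation of $1-x$ by $r$, so publishing a hoarded
share preserves $F$ in expectation. A report by $m_2$ multiplies the
expectation of $x$ by $r$. The expected changes in $C+F$ over a turn and the
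publications that follow it are therefore:
\[
\begin{array}{lll}
\text{event}&\text{probability}&\text{expected change}\\\hline
\text{plain share of }m_1&\alpha q&p(1-x)r^{s+1}\\
\text{block of }m_1&\alpha p&1-q(1-x)r^{s+1}\\
\text{plain share of }m_2&\beta q&-p\,x\,r^{s+1}\\
\text{block of }m_2&\beta p&qrx-\nu r(1-x)(1-r^s)\\
\text{block of }m_0&\gamma p&-\nu r(1-x)(1-r^s)
\end{array}
\]
The pair $(x,s)$ is a finite Markov chain, so its time-averaged law converges
to a stationary law $\pi$. Since $F$ is bounded, summing the table shows that
the long-run revenue per turn is
\begin{equation}\label{eq:gain}
\alpha p+pr\,\E_\pi\Bigl[(1-r^s)\bigl(\beta qx-(1-\alpha)\nu(1-x)\bigr)\Bigr].
\end{equation}

Stationarity of $s$ gives
$\alpha q\,\Prb_\pi(s<K)=p\,\E_\pi s\le\nu\delta$, so
$\Prb_\pi(s<K)=O(\delta)$. Next consider the expected change in $(x-x_*)^2$
over a turn. When $s=K$, plain shares raise $x$ by $1/N$ with probability
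$\alpha q(1-x)$ and lower it by $1/N$ with probability $\beta qx$. They thus
contribute $-2q\rho(x-x_*)^2/N+O(N^{-2})$. When $s<K$ they contribute
$O(1/N)$. Blocks occur with probability $p$ and move $x$ by $O(\delta)$, so
they contribute $O(\delta/N)$. The total has mean zero under $\pi$, and
therefore $\E_\pi(x-x_*)^2=O(\delta)$.

Let $\eta=y_*\bigl(\alpha-(1-\alpha)\nu\bigr)$, which is positive by
hypothesis. Since $\beta x_*=\alpha y_*$, the second factor inside the
expectation in~\eqref{eq:gain} is $\eta+O(|x-x_*|+1/N)$. The first factor
lies in $[0,\delta]$, and equals $\delta+O(\delta^2)$ when $s=K$. So the
expectation is $\eta\delta+O(\delta^{3/2})$. For a small enough constant
$\delta$, this is at least $\eta\delta/2$.
\end{proof}

Part~1 confirms, in a quantitative form, what the experiments of~\cite{LMZK}
suggest. Profitable deviations exist in RPPLNS. However, for fixed hash
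powers with $\alpha\le1/2$ and fixed $N/D\ge1$, they add only an $O(1/N)$
fraction to long-run revenue. This remains true if the miner deliberately
steers the bag towards the states in which they pay.

\section{Conclusion and Future Work}\label{sec:future}

In the model of~\cite{LMZK}, a budget-balanced pool can be exactly fair,
hop-proof and incentive compatible while keeping variance $O(1/D^2)$. The
cost is a backlog of $\rho\ln D+O(1)$ blocks, and no protocol that ignores
identities avoids it. With a constant backlog and $N\ge D$, RPPLNS is
approximately robust to hoarding up to hash power $N/(N+D)$. Two directions
remain open.

\subsection{Approximate Incentives}
We do not know whether the $O(1/N)$ term in Theorem~\ref{thm:rpplns} is
tight. The theorem also leaves out bags with $N<(\alpha+\beta)D$, for which
our bound on the value of a withheld block does not apply. More generally,
one could ask for the least backlog that limits the gain from deviating to a
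given $\varepsilon$.

\subsection{Forks and Varying Rewards}
Our results assume a fixed block reward, fixed difficulty and no fork races.
It would be useful to know how much of Theorem~\ref{thm:ic} survives when
transaction fees accumulate during a round, or when a withheld block can be
raced against an outside one.

\end{document}
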